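\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}

\title{On $n\times n$ MIMO Gaussian Channels with a Small Peak-Power Constraint and Nearly Equal Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real $n\times n$ Gaussian channel with singular values $r_1\ge\dots\ge r_n$ is studied under a peak-power constraint. If the singular values are equal and at most $\sqrt n$, the optimal input is uniform on a sphere. This paper finds the scale on which the sphere breaks up when they separate. Let $\varrho=\sqrt{(r_1-r_n)/r_1^3}$, fix $r_1\le\sqrt n$, and let $r_n$ be close enough to $r_1$. Then the support meets every cap of radius $C\varrho$, so it has at least $c\varrho^{-(n-1)}$ points. If $r_1$ is below a constant depending only on $n$, this scale is exact for every spectrum: some cap of radius $c\varrho$ is empty. In that regime, a channel with two distinct singular values has a support made of $\Theta(1/\varrho)$ symmetry orbits. For the remaining $r_1\le\sqrt n$, weaker forms of the last two statements hold outside a small set of powers.
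\end{abstract}

\section{Introduction}
Under a peak-power constraint, an isotropic Gaussian channel has a rotationally invariant optimal input. Unequal singular values destroy the symmetry, and the continuous input is expected to break into a constellation. We ask how fine that constellation is, for any number $n\ge2$ of antennas, in the problem
\begin{equation}\label{eq:cap}
\mathsf C=\max_{P_{\mathbf X}:\,|\mathbf X|\le1}I(\mathbf X;\mathbf H\mathbf X+\mathbf Z),
\end{equation}
where $\mathbf H\in\mathbb R^{n\times n}$ and $\mathbf Z$ is standard normal.

\subsection{Problem Reformulation}
Let $r_1\ge\dots\ge r_n>0$ be the singular values of $\mathbf H$, with $r_1>r_n$. As in \cite[App.~A]{DBK}, one may replace $\mathbf H$ by the identity and confine the input to the solid ellipsoid with semi-axes $r_i$. For $r_1\le\sqrt n$ the optimal input lies on its boundary, whose points are $x(\omega)=(r_1\omega_1,\dots,r_n\omega_n)$ with $\omega\in S^{n-1}$. Let $\mathcal A\subseteq S^{n-1}$ be the set of $\omega$ for which $x(\omega)$ is in the support. Define
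\[
d=\max_{\omega\in S^{n-1}}\operatorname{dist}(\omega,\mathcal A),\qquad
\varrho=\sqrt{(r_1-r_n)/r_1^3},
\]
with geodesic distance. Thus $d$ is the radius of the largest empty cap.

\subsection{Literature Review}
The optimal scalar input has finite support \cite{Smith}. Its size has been bounded from above by counting zeros \cite{DYPS} and from below through moment matrices \cite{FBD}. For isotropic vector channels the support is a finite union of spheres \cite{SB,RC}, and the single-sphere regime is determined in \cite{DAPS}. Without symmetry, the support is known to be nowhere dense and of measure zero \cite{Chan,Eisen}.

The closest work is that of Dytso, Barletta and Kramer \cite{DBK} on $n=2$. They show that the input lies on the ellipse at small power and characterize when two points are optimal. They also pose two problems: to treat any number of antennas, and to find how fast the support grows as the ellipse becomes a circle. Both are addressed here.

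Our proofs use several classical ideas. The choice of regular radii comes from the Wiman--Valiron method in Macintyre's form \cite{Mac,Hay}. The polynomial test for empty caps is the one used for spherical designs \cite{Yudin}. The zero count follows the approach of \cite{DYPS}.

\subsection{Outline and Contributions}
Sec.~\ref{sec:main} states the results and Sec.~\ref{sec:proofs} proves them, with technical lemmas in the appendices. Sec.~\ref{sec:disc} lists what remains open.

The argument first solves the optimality equations while ignoring positivity of the input. The harmonic of degree $2j$ of this signed solution has size at most $(Cj\varrho)^{2j}$. The true input follows the signed solution up to degree about $1/\varrho$, which makes the support dense. The main work is to show that the signed solution really grows this fast, so that no probability measure can follow it further. The growth comes from complex zeros of the output density, and we must prove that their contributions do not cancel.

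\subsection{Notation}
Constants $c,C>0$ depend only on $n$ unless stated otherwise. We write $(a)_k$ for the rising factorial, $[v^J]$ for a Laurent coefficient, and $d\omega$ for the uniform probability measure on $S^{n-1}$. On $\mathbb C^n$, the product $z\cdot z$ is bilinear and $|z|$ is the Hermitian norm.

The letter $\nu$ denotes a vector $(e-if)/2$ with $e,f$ real and orthonormal. The multiples $\zeta\nu$ fill the \emph{cone} $z\cdot z=0$. For a homogeneous polynomial, put $\|\varphi\|=\max_\nu|\varphi(\nu)|$.

\section{Main Results}\label{sec:main}

\subsection{Karush-Kuhn-Tucker (KKT) Conditions}
Let $i(x)$ be the relative entropy between the law of $x+\mathbf Z$ and the optimal output law.

\begin{lemma}\label{lem:kkt}
Let $r_1\le\sqrt n$. The optimal input is unique, is invariant under the symmetries of the ellipsoid, and lies on its boundary. Moreover, $i(x(\omega))\le\mathsf C$ for all $\omega$, with equality on $\mathcal A$.
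\end{lemma}
\begin{proof}
Uniqueness and the KKT conditions are standard \cite{Chan}, and uniqueness gives invariance. As in \cite[Thm.~1 and Rem.~1]{DBK}, the Laplacian of $i$ is $n-\E[\operatorname{tr}\mathsf{Var}(\mathbf X|\mathbf Y=x+\mathbf Z)]>0$. Hence $i$ has no interior maximum.
\end{proof}

\subsection{How Dense Is the Support?}
In Theorems \ref{thm:dense}--\ref{thm:orbits}, $r_1$ is fixed and $r_1-r_n$ is below a positive threshold that depends only on $n$ and $r_1$. The intermediate singular values are arbitrary unless stated otherwise.

\begin{theorem}\label{thm:dense}
If $r_1\le\sqrt n$, then $d\le C\varrho$. Consequently, the support has at least
\[
c\left(\frac{r_1^3}{r_1-r_n}\right)^{(n-1)/2}
\]
points.
\end{theorem}

\begin{theorem}\label{thm:hole}
There is $r_0=r_0(n)>0$ such that $c\varrho\le d\le C\varrho$ for every $r_1\le r_0$.
\end{theorem}

\subsection{Channels with Two Distinct Singular Values}
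Suppose $r_1=\dots=r_k>r_{k+1}=\dots=r_n$. Then $\mathcal A$ is a union of orbits of $O(k)\times O(n-k)$. Let $N$ be their number, a priori possibly infinite.

\begin{theorem}\label{thm:orbits}
For such channels and every $r_1\le r_0$,
\[
c\sqrt{\frac{r_1^3}{r_1-r_n}}\le N\le C\sqrt{\frac{r_1^3}{r_1-r_n}} .
\]
\end{theorem}

For $n=2$ an orbit has two or four points, so this gives the rate asked for in \cite{DBK} whenever $r_1\le r_0$. The case $n=4$, $k=2$ is the complex $2\times2$ channel, whose orbits are tori or circles.

\begin{rem}
Theorem~3 of \cite{DBK} states that the support is finite for $n=2$ and $r_2<r_1<\sqrt2$. We do not use it. Its proof continues $\E[\log M(x+\mathbf Z)]$, where $M$ is a moment generating function, by inserting a complex $x$ under the logarithm. That step needs $M$ to have no zeros between the real and the shifted contour, which fails for $M(y)=\cosh y_1$. Theorem~\ref{thm:orbits} proves finiteness independently in its own range.
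\end{rem}

\subsection{Larger Peak Powers}
\begin{theorem}\label{thm:most}
Let $I\subset(0,\sqrt n\,]$ be a compact interval. There are $\beta,c,C>0$, depending on $n$ and $I$, with the following property. Fix the ratios $r_i/r_1$, with $e_0=1-r_n/r_1$ small enough, and let $1\le y\le e_0^{-1/20}$. For all $r_1\in I$ outside a set of Lebesgue measure at most $Cy^{-\beta}$, we have $d\ge c\sqrt{e_0}/y$. If there are two distinct singular values, then also $N\le Cy/\sqrt{e_0}$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{The KKT Conditions in Spherical Harmonics}
Put $\alpha=n/2-1$ and
\[
s=\frac{n}{2\sum_i r_i^{-2}},\qquad
\eps=\frac s2\,(r_n^{-2}-r_1^{-2}),\qquad
Q(z)=\frac1\eps\sum_i\Big(1-\frac{2s}{r_i^2}\Big)z_i^2 .
\]
The form $Q$ is harmonic. Its coefficients span an interval of length $4$, so $\|Q\|=1$. We have $s\le r_1^2/2$, and as $r_n\to r_1$ we have $s\to r_1^2/2$ and $\eps/s\sim\varrho^2$. Below, $s$ ranges over a compact subset of $(0,n/2]$, $\eps$ is small depending on that subset, and $L$ is an integer with
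\[
\eps^{-1/3}\le L\le\eps^{-5/9}.
\]

Write the output $y$ as $(r_1y_1,\dots,r_ny_n)=2\sqrt{st}\,\omega$. Then $e^{-|y|^2/2}=W:=e^{-t+\eps tQ(\omega)}$. Let $\mu$ be the image on $S^{n-1}$ of $e^{n/2+\mathsf C-|x|^2/2}dP_{\mathbf X}$. It is even, has support $\mathcal A$, and has mass between $c$ and $C$. Define $d\sigma=Wt^\alpha dt\,d\omega/\Gamma(\alpha+1)$ and
\[
U(t,\omega)=\int e^{2\sqrt{st}\,\omega\cdot\omega'}d\mu(\omega'),\qquad
G(\omega')=\int e^{2\sqrt{st}\,\omega\cdot\omega'}\log(UW)\,d\sigma .
\]
The product $UW$ is $e^{h(\mathbf Z)+\mathsf C}$ times the output density. Hence $G$ is a positive multiple of $e^{|x|^2/2}(\mathsf C-i(x))$ at $x=x(\omega')$, and
\begin{equation}\label{eq:G}
G\ge0,\qquad G=0\text{ on }\mathcal A .
\end{equation}
Let $\mu_j$ and $G_j$ be the harmonic components of degree $2j$. The Funk--Hecke formula gives
\[
U=\sum_{j\ge0}\frac{(st)^jh_j(st)}{(\alpha+1)_{2j}}\,\mu_j(\omega),\qquad
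h_j(T)=\sum_{i\ge0}\frac{T^i}{i!\,(2j+\alpha+1)_i}.
\]
Since $|\log(UW)|\le C(1+t)$, the same formula gives
\begin{equation}\label{eq:Gj}
\max|G_j|\le C^{j+1}/j! .
\end{equation}

We use the following standard facts on these Bessel functions, with $\beta_j=h_j/h_0$. For $T\ge0$, $h_j(T)$ decreases in $j$, and
\begin{equation}\label{eq:bessel}
1\le h_j(T)\le\min\{e^{2\sqrt T},e^{T/(2j+1)}\},\qquad \beta_j(T)\le(\alpha+1)_{2j}T^{-j}.
\end{equation}
For $|\arg T|\le\pi/4$, we have $|h_0(T)|\asymp(1+|T|)^{-\alpha/2-1/4}e^{2\Rea\sqrt T}$, and Poisson's integral gives $|\beta_j(T)|\le C\beta_j((\Rea\sqrt T)^2)$. Termwise integration gives
\begin{equation}\label{eq:int}
h_j(T)=1+\int_0^1x^{2j+\alpha}\,T\,k'(T(1-x))\,dx,\qquad k(T)=\sum_i T^i/(i!)^2 .
\end{equation}
By \eqref{eq:int} and Schwarz's lemma, a polynomial $p=\sum_{j\ge j_0}p_jv^j$ satisfies, on any circle centered at $0$,
\begin{equation}\label{eq:mult}
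\max\Big|\sum_j(h_j(T)-1)p_jv^j\Big|\le(h_{j_0}(|T|)-1)\max|p| .
\end{equation}

\begin{lemma}\label{lem:flat}
Let $\varphi$ be homogeneous and harmonic of degree $k\ge1$. Then $|\varphi(\nu+\delta\bar\nu)-\varphi(\nu)|\le C|\delta|\,\|\varphi\|$ for $|\delta|\le c$, uniformly in $k$. The norm $\|\varphi\|$, the $L^2(S^{n-1})$ norm, and the maximum on the complex unit ball agree up to factors $C^k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flat}.
\end{proof}

We now drop positivity. The unknowns are a number $\gamma$ and homogeneous harmonic polynomials $\varphi_j$ of degree $2j$, $1\le j\le L$. Put
\[
P(t,z)=\sum_{j=1}^L\beta_j(st)\varphi_j(z),\qquad
F(t,z)=e^{Q(z)}\big[\gamma-t+Q(z)+\log h_0(st)+\log(1+P)\big].
\]
Let $\Pi_JF$ be the homogeneous harmonic polynomial that agrees, on the sphere $z\cdot z=\eps t$, with the degree-$2J$ component of $F(t,\cdot)$. Let $\E_J$ denote expectation over $t\sim\mathrm{Gamma}(2J+\alpha+1)$.

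\begin{lemma}\label{lem:quasi}
There are $R_0\in(0,1/4)$ and an open bounded sector $\mathcal S\supset(0,n/2]$ such that, with $t_*=R_0/(4\eps)$, the equations
\begin{equation}\label{eq:gJ}
g_J:=\E_J\big[1_{\{t\le t_*\}}h_J(st)\,\Pi_JF\big]=0,\qquad0\le J\le L,
\end{equation}
have a solution that is analytic in $s\in\mathcal S$ and real for real $s$. It satisfies $|\gamma|\le C$ and $\sum_j\max_{|z|^2\le R_0}|\varphi_j(z)|\le1/2$. Also, $|g_J|\le C^{J+1}$ on $S^{n-1}$ for every $J$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quasi}.
\end{proof}

For real $s$, the associated signed input is $\mu^0=\sum_{j\le L}\mu_j^0$, where
\[
\mu^0_0=e^\gamma,\qquad \mu_j^0=e^\gamma(\alpha+1)_{2j}(\eps/s)^j\varphi_j,\qquad
\max|\mu_j^0|\le e^\gamma(Cj^2\eps/s)^j .
\]

\begin{lemma}\label{lem:comp}
For $0\le j\le L$,
\[
\|\mu_j-\mu_j^0\|_{L^2}^2\le C^L(L/s)^{2j}\Big[(s\eps)^L+\Big(-\int G\mu^0d\omega\Big)_+\Big].
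\]
\end{lemma}
\begin{proof}
The input $\mu^0$ produces $U^0=e^\gamma h_0(st)\big(1+P(t,\sqrt{\eps t}\,\omega)\big)$, which is positive for $t\le t_*$. Define $G^0$ like $G$, but with $U^0$ and with the integral restricted to $t\le t_*$. Its components are $(s\eps)^jg_j$. Therefore
\[
\int_{t\le t_*}(U-U^0)\log\frac U{U^0}\,d\sigma
=\int G\,d(\mu-\mu^0)-\sum_{j>L}(s\eps)^j\langle\mu_j,g_j\rangle-\int_{t>t_*}(U-U^0)\log(UW)\,d\sigma .
\]
Here $\int G\,d\mu=0$ by \eqref{eq:G}, and the sum is $O((Cs\eps)^L)$. The last integral is $O(e^{-t_*/4})=O((s\eps)^L)$, because $|U^0|\le Ch_0(st)(t/t_*)^L$ for $t>t_*$.

The integrand on the left is at least $(U-U^0)^2/\max(U,U^0)$. Keep only $L\le t\le L+1$. There $\max(U,U^0)\le C^L$, $W\ge C^{-L}$, and $(st)^j/(\alpha+1)_{2j}\ge(cs/L)^j$. Parseval's identity finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}
Take $L=\lfloor c_0\sqrt{s/\eps}\rfloor$ with $c_0$ small. Then $\frac12e^\gamma\le\mu^0\le\frac32e^\gamma$, so $\int G\mu^0d\omega\ge0$. Lemma~\ref{lem:comp} gives $\|\mu_j-\mu_j^0\|_{L^2}\le2^{-L}$ for $j\le L$.

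Let $\theta$ be the angle from a given point, let $m=\lfloor L/(n+2)\rfloor$, and set
\[
f=\big(\cos\theta-\cos(A/m)\big)\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^{2n+4}.
\]
This is a polynomial of degree at most $2L$ on the sphere. Its positive and negative parts satisfy $\int f_+d\omega\ge cA^2m^{-n-1}$ and $\int f_-d\omega\le Cm^{-n-1}$. For a large constant $A$ it follows that $\int f\,d\mu>0$. Since $f\le0$ for $\theta\ge A/m$, the set $\mathcal A$ meets the cap $\theta<A/m$. Thus $d\le C\varrho$. Covering the sphere by caps of this radius needs at least $c\varrho^{-(n-1)}$ centers. \qed

\subsection{Proofs of Theorems \ref{thm:hole}--\ref{thm:most}}
The key fact is that the coefficients $\varphi_j$ have no long gaps.

\begin{prop}\label{prop:gap}
There are $s_0>0$, $K\ge8$ and $R_2$, depending only on $n$, with the following property. If $s$ lies in a compact subset of $(0,s_0]$ and $\eps$ is small enough, then for every $Q$ and $L$ as above,
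\[
\max_{L/K^2<j\le L/K}\|\varphi_j\|R_2^j\ge1 .
\]
\end{prop}

This is proved in Sec.~\ref{sec:gap}. We claim that if $d\le1/(4L)$, or if $N\ge L$ in the case of two singular values, then
\begin{equation}\label{eq:small}
\max G\le(C/L)^L .
\end{equation}

In the first case, apply Bernstein's inequality to $G_{\le L}=\sum_{j\le L}G_j$. It gives $\max|G_{\le L}|\le2\max_{\mathcal A}|G_{\le L}|\le2\max|G-G_{\le L}|$, and \eqref{eq:Gj} applies.

In the second case, $G$ is determined by its values at $e_1\cos\theta+e_n\sin\theta$, and the orbits correspond to $\theta\in[0,\pi/2]$. As a function of $u=e^{2i\theta}$, $G$ is analytic for $u\ne0$. By \eqref{eq:Gj} it is at most $e^{CL}$ on $|u|=L^{\pm1}$. By \eqref{eq:G} it has $L$ double zeros $u_l$ on $|u|=1$. The product $\prod_l(u-u_l)^2/u$ has modulus at least $(L/4)^L$ on $|u|=L^{\pm1}$ and at most $4^L$ on $|u|=1$. Dividing by it and using the maximum principle gives \eqref{eq:small}.

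Assume \eqref{eq:small}. Since $\max|\mu^0|\le C^L\max(1,L^2\eps/s)^L$, the bracket in Lemma~\ref{lem:comp} is at most $(C_s\eps^{1/3})^L$. For $j\le L/8$ we have $L^{2j}\le\eps^{-5L/36}$, so $\|\mu_j-\mu_j^0\|_{L^2}\le1$. As $\|\mu_j\|_{L^2}\le C^j$, we obtain
\begin{equation}\label{eq:V}
V(s):=\max_{L/K^2<j\le L/K}\frac1j\log\|\varphi_j\|\le\log\frac{CK^4s}{\eps L^2}.
\end{equation}
Let $r_0^2/2\le s_0$ and $L=\lceil C_1/\varrho\rceil$ with $C_1$ large. Then \eqref{eq:V} contradicts Proposition~\ref{prop:gap}. Hence $d>1/(4L)$ and $N<L$. Conversely, $N\ge\pi/(4d)$, because the orbit angle $\theta$ is a $1$-Lipschitz function on the sphere. With Theorem~\ref{thm:dense}, this proves Theorems \ref{thm:hole} and~\ref{thm:orbits}.

For Theorem~\ref{thm:most}, fixing the ratios fixes $Q$ and $\eps\asymp e_0$, and $s$ is proportional to $r_1^2$. Take $L=\lceil y/\sqrt\eps\rceil$. The function $V$ is subharmonic on $\mathcal S$, with $V\le C$ and $V(s_0)\ge-\log R_2$. Such functions form a bounded family in $L^1_{\rm loc}$ \cite[Thm.~3.2.12]{Hor}. By the Riesz decomposition, near the relevant interval $V$ equals the logarithmic potential of a measure of bounded mass, plus $O(1)$. Jensen's inequality then bounds $\int e^{-\beta V/2}ds$ over that interval, for some $\beta>0$. So \eqref{eq:V} can hold only on a set of measure $O(y^{-\beta})$. \qed

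\subsection{Proof of Proposition~\ref{prop:gap}}\label{sec:gap}
We first restrict \eqref{eq:gJ} to a ray of the cone. Fix $\nu=(e-if)/2$. For harmonic $\varphi$ of degree $k$, Schur's lemma gives
\[
\varphi(\nu)=\frac{\int\varphi(\omega)\,(\omega\cdot(e-if))^kd\omega}{\int|\omega\cdot(e-if)|^{2k}d\omega}.
\]
Harmonics of other degrees contribute nothing to the numerator. So \eqref{eq:gJ} implies
\begin{equation}\label{eq:ray}
\E\big[1_{\{t\le t_*\}}h_J(st)\,[v^J]F(t,z)\big]=0,\qquad
z=\zeta\nu+\frac{\eps t_1}{\zeta}\bar\nu+\sqrt\eps\,y_\perp,\quad v=\zeta^2 .
\end{equation}
Here $t=t_1+|y_\perp|^2$ and $t_1\sim\mathrm{Gamma}(2J+1)$. The real vector $y_\perp\perp e,f$ is independent of $t_1$, with density proportional to $e^{-|y_\perp|^2}$. After averaging over $\pm y_\perp$, everything is a function of $v$. The coefficient may be computed on $|v|=R_0$, where $|F|\le C(1+t)$.

Let $\eps\to0$. By dominated convergence, $\varphi_j(\nu)\to c_jQ(\nu)^j$ for each $j$, uniformly in $\nu$, $Q$, $L$ and in $s$ on compact sets. Here $c_0=1$, and $(\gamma,c_1,c_2,\dots)$ is the unique solution of the triangular system
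\begin{equation}\label{eq:formal}
\E_J\Big[h_J(st)\,[v^J]\,e^v\Big(\gamma-t+v+\log\sum_jc_jh_j(st)v^j\Big)\Big]=0,\qquad J\ge0 .
\end{equation}
It satisfies $\sum_{j\ge1}|c_j|R_0^j\le1/2$. Put $b_j=c_j-1/j!$ and $b^s(v)=\sum_{j\le s^{-2}}b_jv^j$. The next three lemmas are proved in Appendices \ref{app:seed} and~\ref{app:limit}.

\begin{lemma}\label{lem:low}
For every $R$ there are $C_R,\delta_R>0$ such that $\sum_{j\le\delta/s}|b_j|R^j\le C_R\delta$ whenever $s\le\delta\le\delta_R$.
\end{lemma}

\begin{lemma}\label{lem:seed}
There is $R_1\ge1$ such that, for every small $s$, some $j\le1/s$ has $|b_j|R_1^j\ge2$.
\end{lemma}

\begin{lemma}\label{lem:limit}
There are no sequence $s\to0$, bounded points $v_s$, and constant $A$ such that $|b^s(v_s)|\to1$ and
\[
\limsup\ \log\max_{|v|=|v_s|e^{2sx}}|b^s(v)|\le Ae^{Ax}\qquad\text{for all }x\ge0 .
\]
\end{lemma}

We also use an elementary bound. Suppose $p(J,\theta)$ vanishes for $|J-J_0|>\Delta\ge1$, and $|\partial_J^ip|\le M\Delta^{-i}$ for $i\le2$. Two summations by parts give
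\begin{equation}\label{eq:sum}
\Big|\sum_Jp(J,\theta)e^{-iJ\theta}\Big|\le\frac{CM\Delta}{(1+\Delta|\theta|)^2},\qquad|\theta|\le\pi .
\end{equation}

Fix $R_2$ as a large multiple of $R_1$, and fix $\delta$ so that the sum in Lemma~\ref{lem:low} is below $1/2$ at $R=R_2$. Suppose the proposition fails for this $R_2$. Then there is a sequence with $s\to0$ and $K\to\infty$ along which
\[
\|\varphi_j\|<R_2^{-j}\qquad\text{for }j_1<j\le Kj_1,\quad j_1=\lfloor L/K^2\rfloor .
\]
We may let $\eps\to0$ as fast as we like. We require $\eps^{1/100}/s\to0$, $j_1\ge s^{-2}$, and $\sum_{j\le s^{-2}}R_2^j\|\varphi_j-c_jQ^j\|\to0$. Define
\[
b=\sum_{1\le j\le j_1}\Big(\varphi_j-\frac{Q^j}{j!}\Big),\qquad
\mm(\xi)=\log\max_{\nu,\ |\zeta|^2=e^\xi}|b(\zeta\nu)| .
\]
The function $\mm$ is convex, with slopes in $[1,j_1]$. Let $\xi(w)$ be its inverse, and let $\kappa(w)$ be its right slope at $\xi(w)$. The index in Lemma~\ref{lem:seed} exceeds $\delta/s$, so
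\[
\log R_0\le\xi(w)\le\log R_1+ws/\delta\qquad(w\ge0).
\]

\emph{Step 1: a large slope.} For every $A$ there is $w_1\ge A$ such that $s\kappa(w_1)\ge Aw_1$ along a subsequence. Otherwise $\limsup s\kappa(w)\le Aw$ for all $w\ge A$. Integration then gives $\limsup\mm(\xi(0)+2sx)\le A'e^{A'x}$ for some $A'$. By Cauchy's inequality, the terms with $j>s^{-2}$ are negligible at these radii, so $b(\zeta\nu)=b^s(vQ(\nu))+o(1)$ there. This contradicts Lemma~\ref{lem:limit}.

Below, the constants $\delta_1,\delta_2,Y,c_2,c_1,D,A$ are chosen in this order and depend only on $n$. The constants $C$ do not depend on $D$, $A$ or $w_1$.

\emph{Step 2: a regular radius.} Put $w(t)=\log h_0(st)$, and define $J(w)$ by $w(2J(w))=w$. For large $w$ we have $J(w)\sim w^2/(8s)$ and $J'/J\sim2/w$. Let $q=\lceil Y^2w_1/A\rceil$, an integer that is fixed along the sequence. Consider
\[
\xi(w)-\int_{w_1}^w\frac{q\,dw'}{J(w')},\qquad w\ge w_1 .
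\]
This function decreases on $[w_1,Yw_1]$ and increases once $J(w)>qj_1$. Let $w_0$ be a minimizer, and put
\[
\xi_0=\xi(w_0),\quad J_0=J(w_0)\le qj_1,\quad\kappa_0=J_0/q,\quad\eta=w_0/q\ge A/(2Y).
\]
Minimality gives $\xi_0\le\log R_1+o(1)$ and
\begin{align}
\mm(\xi_0+u/\kappa_0)&\le\bar\mm(u):=w_0+u+C_0u^2/w_0, &&|u|\le w_0/10,\label{eq:reg}\\
\xi_0-\xi(w)&\le C(w_0-w)/\kappa_0, &&w_0/Y\le w\le w_0.\label{eq:reg2}
\end{align}
Since $J_0\le\eps^{-5/9}$ and $w_0\asymp\sqrt{sJ_0}$, we also have
\begin{equation}\label{eq:eps}
\eps J_0^2=o(\sqrt{w_0}),\qquad L\eps^2J_0^2\to0 .
\end{equation}
Choose $\nu$ and $v_0=\zeta_0^2$ with $|v_0|=e^{\xi_0}$ and $|b(\zeta_0\nu)|=e^{w_0}$. We use \eqref{eq:ray} for this $\nu$ and for
\[
|J-J_0|\le\Delta:=D\kappa_0/\sqrt\eta .
\]
For these $J$ we have $|w(2J)-w_0|\le CD\sqrt\eta$.

\emph{Step 3: the output density near the cone.} Write $t_1=2J\tau$. Let $\mathcal D$ be the set where $\delta_1\le\tau\le1/\delta_1$ and $|y_\perp|^2\le J/\delta_1$. Three parts of \eqref{eq:ray} are $O((8R_1)^{-J})$, and we discard them.
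\begin{itemize}
\item The complement of $\mathcal D$, for small $\delta_1$. Use the circle $|v|=R_0$.
\item The terms $j>Kj_1$ of $P$. On a small fixed circle $|v|=R'$ they total at most $(R'/R_0)^{2J}$, so they change the coefficient by $O((R'/R_0^2)^J)$.
\item The part of $F$ that does not contain $\log(1+P)$. Use a large fixed circle.
\end{itemize}

Every $z\in\mathbb C^n$ can be written as $\zeta'\nu'+\delta'\bar\nu'$ with $|\delta'|\le|\zeta'|$. For the points of \eqref{eq:ray} in $\mathcal D$ with $|v|\asymp1$, we have $|\delta'|\le C\eps J_0$ and
\[
\xi':=\log|\zeta'|^2\le\log|v|+C\eps|y_\perp|^2+C\eps^2J_0^2 .
\]
Let $j_*=\lfloor\sqrt s\,J_0\rfloor$, and write $h_0(1+P)=B+H$ with $H=\sum_{j_*<j\le j_1}h_j\varphi_j$. We claim that, for $\xi'\le\xi_0+w_0/\kappa_0$,
\begin{equation}\label{eq:B}
B=h_0(st)\big(1+O(w_0^{-2})\big),\qquad
\sum_{j\le j_*}\|\varphi_j\|e^{j\xi'}=O(e^{2w_0/Y}).
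\end{equation}

The terms $j>j_1$ of $B/h_0$ total $O(\beta_1)=O(w_0^{-2})$. If $j_*\le\delta/s$, Lemma~\ref{lem:low} handles the other terms. Otherwise $w_0\ge cs^{-1/4}$ and $J_0\le Cw_0^6$. In that case \eqref{eq:reg2} and $j_*/\kappa_0\to0$ give $\|\varphi_j\|e^{j\xi'}\le e^{w_0/Y+o(w_0)}$ for $j\le j_*$. By \eqref{eq:bessel} and Lemma~\ref{lem:quasi}, the terms $j\le\delta_2w_0$ of $P$ total $O(w_0^{-2})$ if $\delta_2$ is small. The remaining terms have $\beta_j\le e^{-\delta_2w_0}$. Lemma~\ref{lem:flat} and a large $Y$ now give \eqref{eq:B}.

Next consider $H$. Since $st/j_*\to0$, \eqref{eq:mult} and Lemma~\ref{lem:flat} give
\begin{align*}
H(t,\zeta'\nu')&=b(\zeta'\nu')+o(1)e^{\mm(\xi')}+O(e^{2w_0/Y}),\\
|H(t,z)-H(t,\zeta'\nu')|&\le C\eps J_0\sum_{j\le j_1}\|\varphi_j\|e^{j\xi'} .
\end{align*}
By Cauchy's inequality the last sum is at most $CJ_0e^{\mm(\xi'+1/J_0)}+C$. With \eqref{eq:eps} we get
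\begin{equation}\label{eq:crude}
|H|\le w_0e^{\mm(\xi'+1/J_0)}+Ce^{2w_0/Y}\qquad\text{on }\mathcal D .
\end{equation}

A sharper estimate holds on the \emph{core}, defined by $|\tau-1|\le c_1/q$ and $|y_\perp|^2\le J_0^{1/4}$. Let $\log|v|=\xi_0+u/\kappa_0$ with $|u|\le w_0/20$. Apply Cauchy's inequality with \eqref{eq:reg} at $u\pm\sqrt{w_0}$. After enlarging $C_0$, the sum above is at most $C\kappa_0w_0^{-1/2}e^{\bar\mm(u)}$. By \eqref{eq:eps}, the difference $H(t,z)-H(t,\zeta'\nu')$ is then $o(e^{\bar\mm(u)})$.

It remains to compare $b(\zeta'\nu')$ with $b(\zeta\nu)$. Parametrize the cone by $\zeta\nu+z_\perp-(z_\perp\cdot z_\perp/\zeta)\bar\nu$. The identity
\[
\zeta'\nu'=\frac{z-(\delta'/\bar\zeta')\bar z}{1-|\delta'/\zeta'|^2}
\]
shows that $\zeta'\nu'$ has parameters $\zeta+O(\eps^2J_0^2)$ and $O(\sqrt\eps\,|y_\perp|)$. Moving $\zeta$ by $1/L$ and $z_\perp$ by $L^{-1/2}$ changes the radius by $O(1/L)$, and hence changes $\mm$ by $O(1)$. So Cauchy's estimate gives $b(\zeta'\nu')=b(\zeta\nu)+o(e^{\bar\mm(u)})$. Altogether, on the core,
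\begin{equation}\label{eq:core}
X:=\frac{h_0H}{e^{w_0}B}=e^{-w_0}\big(b(\zeta\nu)+\vartheta e^{\bar\mm(u)}\big),\qquad|\vartheta|\le Cw_0^{-2}+o(1).
\end{equation}
The estimates \eqref{eq:B} and \eqref{eq:core} also hold for complex $t_1$ with $|t_1-2J_0|\le J_0$. Each $t_1$-derivative of their error terms therefore gains a factor $C/J_0$.

\emph{Step 4: reduction to the core.} Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Round $J_0$ to an integer in what follows. Put
\[
\langle f\rangle_J=Z_J^{-1}\E\big[1_{\rm core}\,h_J(st)\,e^{q(w(2J)-w(t))}f\big],
\]
where $Z_J=1+o(1)$ makes $\langle1\rangle_J=1$. Multiply \eqref{eq:ray} by
\[
q\,Z_J^{-1}\chi\Big(\frac{J-J_0}\Delta\Big)v_0^J\,e^{q(w(2J)-w_0)}
\]
and sum over $J$. The parts discarded in Step 3 contribute $o(1)$.

The same is true of $\mathcal D$ outside the core. By \eqref{eq:B} and \eqref{eq:crude}, $|P|\le1/2$ as long as $\xi'+1/J_0\le\min\{\xi_0,\xi(w(t)-2\log w_0)\}$. By \eqref{eq:reg2}, the summand is then at most
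\[
J_0^{C}\exp\big\{Cq\big(w_0|\tau-1|+D\sqrt\eta+\log w_0\big)+o(|y_\perp|^2)\big\}.
\]
The density of $(\tau,y_\perp)$ is at most $C\sqrt J\exp\{-cJ(\tau-1)^2-|y_\perp|^2\}$. Since $J\asymp w_0^2/s$, $q$ is fixed and $s\to0$, the total outside the core tends to zero.

Now treat $J$ as a continuous variable. The weight of $(\tau,y_\perp)$ in $\langle\cdot\rangle_J$ has $J$-derivatives of order $i\le2$ bounded by
\begin{equation}\label{eq:weight}
CJ^{-i}\sqrt J\,e^{-cJ(\tau-1)^2-|y_\perp|^2/2}.
\end{equation}
This follows from Stirling's formula, the series for $h_J$, and $q\sqrt s\to0$. Hence, if $|\partial_{t_1}^if|\le M\Delta^{-i}$ for $i\le2$, then \eqref{eq:sum} applies to $\chi((J-J_0)/\Delta)\langle f\rangle_J$. The sum over $J$ of the corresponding Fourier coefficients is therefore $O(M)$.

\emph{Step 5: one power dominates.} Put $\Omega=w(t)-w_0$ and $\eta'=c_2\eta$, where $c_2\le\min\{1/20,1/(8C_0)\}$. For small $c_1$ and large $A$, we have $|\Omega|\le\eta'/4$ on the core. The sum from Step 4 is now
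\[
\sum_J\chi\Big(\frac{J-J_0}\Delta\Big)v_0^J\,[v^J]\Big\langle qe^{Q(z)}\Big(e^{q\Omega}\log\frac B{h_0}+\sum_{k\ge1}\frac{(-1)^{k-1}}k\,e^{(q-k)\Omega}X^k\Big)\Big\rangle_J=o(1).
\]
Evaluate the terms $k<q$ on the circle $u=\eta'$, counting the logarithm as $k=0$. Evaluate the terms $k>q$ on $u=-\eta'$, where the series converges. By \eqref{eq:reg} and \eqref{eq:core}, the $k$th term times $(v_0/v)^{J_0}$ is $O(e^{-|k-q|\eta'/3})$. The factor $|v_0/v|^{J-J_0}$ and two derivatives cost at most $(k-q)^2e^{CD\sqrt\eta}$. So all terms with $k\ne q$ together contribute $O(e^{CD\sqrt\eta-\eta'/3})$.

Evaluate the term $k=q$ on $|v|=|v_0|$. Up to a sign and an error $O(1/w_0)+o(1)$, it equals $(v/v_0)^{J_0}f_0(v)$, where
\[
f_0(v)=e^{vQ(\nu)}\big(e^{-w_0}b(\zeta\nu)\big)^q(v/v_0)^{-J_0}.
\]
This function does not depend on $t_1$ or $y_\perp$, and $|f_0(v_0)|\ge c$. By \eqref{eq:reg} it is bounded for $|u|\le\sqrt\eta$, so its angular derivative is $O(\Delta/D)$. The kernel $\sum_J\chi((J-J_0)/\Delta)e^{-i(J-J_0)\theta}$ has mean one and first absolute moment $O(1/\Delta)$. The term $k=q$ therefore contributes $\pm f_0(v_0)+O(1/D)+O(1/w_0)+o(1)$. We conclude that
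\[
c\le C/D+Ce^{CD\sqrt\eta-c_2\eta/3}+C/w_0+o(1).
\]
Choosing $D$ large and then $A$ large gives a contradiction. \qed

\section{Discussion and Conclusion}\label{sec:disc}
In every dimension, and for $r_1\le r_0$, the optimal input of a nearly isotropic channel has resolution $\varrho$. With two distinct singular values, this determines the order of the number of orbits.

Two limitations remain. First, $r_0$ comes from a compactness argument and is not explicit. Above $r_0$ we prove the converse bounds only in the form of Theorem~\ref{thm:most}. Second, with three or more distinct singular values we determine the size of the largest empty cap, but we bound the number of points only from below. It is open whether distinct singular values force a finite support when $n\ge3$, and whether the order $\varrho^{-(n-1)}$ is then attained.

\appendices

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
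The case $n=2$ is immediate, so let $n\ge3$ and $\|\varphi\|=1$. In the coordinates $z=\zeta\nu+\delta\bar\nu+z_\perp$, the Laplacian is $4\partial_\zeta\partial_\delta+\Delta_\perp$. We show that the coefficient $a_0$ of $\zeta^{k-m}\delta^m$ in $\varphi$ is at most $C^m$. By symmetry we may assume $1\le m\le k/2$.

Average $\varphi$ over $O(n-2)$, and project onto the corresponding character of the rotations of the $(e,f)$-plane. This does not increase $\|\cdot\|$. It leaves a harmonic polynomial
\[
\sum_{i=0}^ma_i\zeta^{k-m-i}\delta^{m-i}(z_\perp\cdot z_\perp)^i,\qquad
(i+1)(i+\alpha)a_{i+1}=-(k-m-i)(m-i)a_i .
\]
Evaluate it at a point of the cone with $\zeta=1$, $\delta=m/k$ and $z_\perp$ imaginary. Its modulus there is at most $(1+\delta)^k\le e^m$. All its terms have the same argument, so the term $i=m$ gives
\[
|a_0|\,\frac{m!}{(\alpha)_m}\binom{k-m}m\Big(\frac mk\Big)^m\le e^m .
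\]
Hence $|a_0|\le C^m$, which proves the first claim.

Every $z$ has the form $\zeta\nu+\delta\bar\nu$ for some $\nu$, so $|\varphi(z)|\le(C|z|)^k$. The remaining comparisons are standard for homogeneous polynomials. \qed

\section{Proof of Lemma~\ref{lem:quasi}}\label{app:quasi}
Let $\Lambda_J=\E_J[h_J\beta_J]$. For $|\arg s|\le\pi/4$ and bounded $|s|$,
\[
|\log h_0(st)-\log h_0(2sJ)|\le C|\sqrt t-\sqrt{2J}| .
\]
The variable on the right is uniformly sub-Gaussian under $\E_J$, and each moment of $|h_J(st)|$ is bounded uniformly in $J$. So $h_0(2sJ)\Lambda_J$ is bounded in this sector. For real $s$ it is at least $c$, by Jensen's inequality. By Cauchy's estimate its modulus stays above $c/2$ in a thinner sector $\mathcal S$, which we now fix.

Suppose $j\ge J/(2p)$ for an integer $p\ge1$. Then $|h_j(st)|\le C^p$ for $t\le8J+8$, and the remaining $t$ are controlled by $|h_j|\le e^{C\sqrt t}$. H\"older's inequality gives
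\begin{equation}\label{eq:lam}
\E_J|h_J\beta_j|\le C^p|\Lambda_J|,\qquad|\Lambda_J|\ge ce^{-C\sqrt J}.
\end{equation}
The restriction $t\le t_*$ changes $\Lambda_J$ by a factor $1+o(1)$, uniformly for $J\le L$.

Put $|\varphi_j|_*=(1+j)^n\|\varphi_j\|_{L^2}$ and $\mathcal N=\sum_j|\varphi_j|_*R^j$. Consider functions on a sphere $z\cdot z=\eps t\le R/4$. The norm $\sum_J|\Pi_J(\cdot)|_*(R/2)^J$ is submultiplicative up to a constant. Indeed, a product of harmonics has no components above the sum of their degrees, lower components carry powers of $\eps t$, and $\max|\varphi_j|\le C(1+j)^{n/2}\|\varphi_j\|_{L^2}$. So a monomial $M=Q^i\varphi_{j_1}\cdots\varphi_{j_p}$ of degree $2m$ has $\Pi_JM=0$ for $J>m$, and
\begin{equation}\label{eq:mono}
|\Pi_JM|_*R^J\le C^{i+p}\,2^{J-m}R^i\prod_l|\varphi_{j_l}|_*R^{j_l}.
\end{equation}

Write $F=(\gamma-t+\log h_0)+P+F_2$. Every monomial of $F_2$ has $i\ge1$ or $p\ge2$. If it contributes to $\Pi_J$, then either $i\ge J/2$ or some $j_l\ge J/(2p)$. In both cases, by \eqref{eq:lam}, averaging its $t$-dependent coefficient against $h_J$ and dividing by $\Lambda_J$ costs at most $C^{i+p}$. By \eqref{eq:mono},
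\[
\sum_{J\le L}R^J|\Lambda_J|^{-1}\E_J\big[1_{\{t\le t_*\}}|h_J|\,|\Pi_JF_2|_*\big]\le C(R+\mathcal N^2).
\]

Let $\gamma_0$ solve $\E_0[h_0(\gamma_0-t+\log h_0)]=0$; note that $\E_0h_0=e^s$. Solving \eqref{eq:gJ} for its linear terms defines an analytic map. It sends the ball $\mathcal N+|\gamma-\gamma_0|\le\delta$ into the ball of radius $C(R+\delta^2)+o(1)$. Take $R=\delta^2$ with $\delta$ small. By Cauchy's estimate, the map is a contraction of the ball of radius $\delta/2$. Its fixed point is analytic in $s$. The stated bounds follow from Lemma~\ref{lem:flat} and \eqref{eq:mono}, with $R_0$ a small multiple of $R$. \qed

\section{Proofs of Lemmas \ref{lem:low} and \ref{lem:seed}}\label{app:seed}

\emph{Lemma~\ref{lem:low}.} Write $\sum_jc_j\beta_jv^j=e^v(1+u)$. Then $e^vu=\sum_jb_jv^j+\sum_jc_j(\beta_j-1)v^j$, and $0\le1-\beta_j\le st$. The function in \eqref{eq:formal} equals
\[
e^v(\gamma-t+2v+\log h_0)+e^vu+e^v\big(\log(1+u)-u\big).
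\]
Since $\gamma=\alpha+1+O(s)$ and $\E_Jt=2J+\alpha+1$, the first term contributes $O(s(J+1)/J!)$ to equation $J$. The coefficient of $v^J$ in the last term involves only $b_j$ with $j<J$. It is majorized by a polynomial in $st$ of degree at most $J$.

For $k\le J\le\delta/s$ we have $\E_J[h_J(st)\cdot(st)^k]\le C(C\delta)^k$. So $B_J=\sum_{j\le J}|b_j|R^j$ satisfies
\[
B_J\le C_R\big[\delta+\delta B_J+(\delta+B_{J-1})^2\big]
\]
as long as $\delta+B_{J-1}$ is small. Induction on $J$ finishes the proof. \qed

\emph{Lemma~\ref{lem:seed}.} By \eqref{eq:int},
\[
\Phi(T,v):=\sum_j\frac{h_j(T)v^j}{j!}=e^v+\int_0^1e^{vx^2}x^\alpha\,Tk'(T(1-x))\,dx .
\]
Let $\ell$ be a large constant. It suffices to show that $\sum_{j\le1/s}|b_j|(3\ell)^j$ cannot tend to zero along a sequence $s\to0$, since we may then take $R_1$ large. Suppose it does. Put $J=\lfloor e^{-\ell}/s\rfloor$ and $t=J\tau$.

Using the circle $|v|=R_0$, the range $\tau\notin[\ell^{-2},\ell]$ contributes $O((3\ell)^{-J})$ to equations $J$ and $J+1$ of \eqref{eq:formal}. For $\tau$ in a complex neighborhood of that interval and $|v|\le3\ell$, the polynomial $\sum_{j\le1/s}c_jh_j(st)v^j$ converges uniformly to $\Phi(T,v)$, where $T=e^{-\ell}\tau$. So its zeros converge to those of $\Phi$, which we now locate.

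There are none with $\Rea v\ge-\ell/2$. Elsewhere in the disc, the integral equals $c_\alpha T(-v)^{-(\alpha+1)/2}(1+O(e^{-\ell/4}))$ with $c_\alpha>0$. Let $f(x)=\log(-v)$, where $v$ solves $v+\frac{\alpha+1}2\log(-v)=x$. The zeros are simple, and are given by
\[
\log(-v_m)=f(x+i\pi m)+O(e^{-\ell/4}),\qquad x=\log(c_\alpha T),\quad m\text{ odd}.
\]
As $\ell\to\infty$ we have $f'(x)\sim-1/\ell$ and $f''(x)\sim-1/\ell^2$. For real $\tau$ and bounded $m$, this gives
\[
\log|v_m|=f(x)+(1+o(1))\frac{\pi^2m^2}{2\ell^2},\qquad\arg(-v_1)\sim-\frac\pi\ell .
\]
The zeros with larger $|m|$ lie farther out. So the circle $\log|v|=f(x)+2\pi^2/\ell^2$ encloses only $v_1$ and $v_{-1}=\bar v_1$.

Expand the coefficient contour to this circle, with radial cuts from the two zeros. The cuts contribute
\[
-2\Rea\big[J^{-1}e^{v_1}v_1^{-J}(1+O(1/J))\big],
\]
where the bracket is analytic in $\tau$. The rest is $O(Je^{-Jf(x)-2\pi^2J/\ell^2})$.

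Now integrate over $\tau$. The real function $\Psi_0=2\log\tau-\tau-f(x)$ has a unique nondegenerate maximum at $\tau_0=2+O(1/\ell)$. The phase $\Psi=2\log\tau-\tau-\log(-v_1)$ satisfies $\Psi'-\Psi_0'=O(\ell^{-2})$ near $\tau_0$. So it has a saddle point $\tau_*=\tau_0+O(\ell^{-2})$, with
\[
\Rea\Psi(\tau_*)=\Psi_0(\tau_0)-(1+o(1))\frac{\pi^2}{2\ell^2}.
\]
Shift the contour through $\tau_*$ for $|\Rea\tau-\tau_0|\le1$. By Laplace's method, the left side of equation $J$ is $\Rea M_J+o(|M_J|)$ with $M_J\ne0$, and all the errors above are exponentially smaller than $|M_J|$.

The same holds for $J+1$, and $M_{J+1}/M_J\to\tau_*^2/(4v_1(\tau_*))$. This limit is not real, since $\arg\tau_*=O(\ell^{-2})$ and $\arg(-v_1)\sim-\pi/\ell$. So the two equations cannot both hold. \qed

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}
Suppose such a sequence exists.

\emph{A limit equation.} Along a subsequence, $v_s\to v_\infty$, and $b^s(v_se^{2sx})$ converges locally uniformly to an entire function $a(x)$ with $|a(0)|=1$. By Lemma~\ref{lem:low} and Schwarz's lemma, $a\to0$ uniformly as $\Rea x\to-\infty$. The function $\mm_a(\xi)=\log\sup_{\Rea x=\xi}|a(x)|$ is convex, strictly increasing, and at most $Ae^{A\xi}$ for $\xi\ge0$.

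Split the sum below at $j=\delta/s$, with $\delta$ arbitrarily small. Lemma~\ref{lem:low} and \eqref{eq:mult} give
\[
\sum_{j\le s^{-2}}c_jh_j(T)v^j=\Phi(T,v)+b^s(v)+o(1)
\]
for $|v|\le|v_s|$, locally uniformly in complex $T$. Also, $\Phi=h_0(T)(1+O(1/T))$ for bounded $v$ and large $T$ in a sector. Write $\Phi(T)=\Phi(T,v_\infty)$.

Let $\chi$ be smooth, with compact support far out on the positive axis. Multiply \eqref{eq:formal} by $\chi(2sJ)v_s^J$ and sum over $J$. As in Step 3, the range $t/(2J)\notin[\delta_1,1/\delta_1]$ is negligible. So are the terms analytic on $|v|\le2|v_s|$, including $e^v\log\Phi(T,v)$. For the rest, \eqref{eq:sum} applies with $\Delta\asymp1/s$, by the bound \eqref{eq:weight} with $q=0$. Dominated convergence gives
\begin{equation}\label{eq:lim}
\int_{\Rea x=0}\int\chi(T)\,e^{-Tx}\log\Big(1+\frac{a(x)}{\Phi(T)}\Big)dT\,dx=0 .
\end{equation}
We show that \eqref{eq:lim} fails for some $\chi$. From here on, constants may depend on $a$.

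\emph{Regular points.} The inverse $\xi(w)$ of $\mm_a$ is concave, and $\xi(w)\ge2c'\log w-C$ for some $c'>0$. Let $w_0$ minimize $\xi(w)-c'\log w+Mw^{-1/2}$ over $w\ge1$, and let $M\to\infty$. Then $w_0\to\infty$, and $\kappa=1/\xi'(w_0)$ satisfies $c\le\kappa\le w_0/c'$. For $|u|\le w_0^{2/3}$, minimality gives
\begin{equation}\label{eq:curv}
\kappa\big(\xi(w_0+u)-\xi(w_0)\big)\ge u-\big(\tfrac34+o(1)\big)u^2/w_0 .
\end{equation}
Choose $T_0\sim w_0^2/4$ with $|\Phi(T_0)|=e^{w_0}$. Put $p=T_0/\kappa\ge cw_0$ and
\[
\Omega(\tau)=\log\frac{\Phi(T_0+\kappa\tau)}{\Phi(T_0)},\qquad
\mathsf A(y)=-\frac{a(\xi(w_0)+y/\kappa)}{\Phi(T_0)} .
\]
On compact $\tau$-intervals, $\Omega$ is bounded, $\Ima\Omega\to0$, and $p\Omega=(w_0/2)(\tau+o(1))$ in $C^2$.

By \eqref{eq:curv}, $\mathsf Ae^{-y}$ is bounded for $|\Rea y|\le\sqrt{w_0}$. So on bounded parts of any fixed vertical strip, $\mathsf A$ is within $o(1)$ of a multiple of $e^y$. Let $y_k$ be the solutions of $\mathsf A=1$ in such a strip. They are at least $6$ apart, and $d_k=\Rea y_k\ge0$. Near $y_k$, the function $\log\mathsf A$ has an inverse $Y_k(z)$ on $|z|\le c\sqrt{w_0}$, with
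\[
Y_k(0)=y_k,\qquad Y_k'=1+O(w_0^{-1/2}),\qquad Y_k''=O(1/w_0),\qquad Y_k'''=O(w_0^{-3/2}).
\]
Again by \eqref{eq:curv},
\begin{equation}\label{eq:Y}
\Rea(Y_k(z)-z)\ge-\big(\tfrac34+o(1)\big)(\Rea z)^2/w_0 .
\end{equation}
Taking $|z|\asymp\sqrt{d_kw_0}$ in \eqref{eq:Y} gives $|Y_k'(0)-1|\le C\sqrt{d_k/w_0}$.

The supremum of $|\mathsf A|$ on the imaginary axis is $1$. At a point of that axis where $|\mathsf A|\ge1-1/w_0$, the same argument shows that $\log(\mathsf Ae^{-y})$ has derivative $O(1/w_0)$. The nearest solution thus has $d_k=O(1/w_0)$. Label as $y_0$ a solution with $d_0\le\inf_kd_k+1/p$. Then $d_0=O(1/w_0)$.

\emph{Residues.} Put $y_k(\tau)=Y_k(\Omega(\tau))$ and fix $\chi_0\in C_c^\infty(\mathbb R)$. In \eqref{eq:lim}, move the line to $\Rea y=-C_1$, where $C_1=2+\max|\Omega|$ on the support of $\chi_0$. Integrate by parts in $y$. For a suitable $\chi$ we obtain
\[
\int_{\Rea y=-C_1}\int\chi_0(\tau)\,e^{-(p+\tau)(y-y_0(\tau))}\frac{\mathsf A'(y)}{\mathsf A(y)-e^{\Omega(\tau)}}\,d\tau\,dy=0 .
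\]
The tracks $y_k(\tau)$ are nearly horizontal segments of bounded length. Move the line to a contour in a fixed strip within $\Rea y\ge2C_1$, keeping distance $1$ from all tracks. Two integrations by parts in $\tau$ give decay like $|\Ima(y-y_0)|^{-2}$. This justifies the shift, and shows that the new contour contributes $O(p^2e^{-p})$. Hence, summing over the tracks that were crossed,
\begin{equation}\label{eq:res}
\sum_k\int\chi_0(\tau)\rho_k(\tau)\,d\tau\to0,\qquad\rho_k(\tau)=e^{-(p+\tau)(y_k(\tau)-y_0(\tau))}.
\end{equation}

The bounds on $Y_k$ show that $p\,[y_k(\tau)-y_0(\tau)-y_k+y_0]$ has $C^2$ norm
\[
O\big(1+\sqrt{w_0d_k}\big)=O\big(1+\sqrt{p(d_k-d_0)_+}\big).
\]
Also $|\rho_k(0)|=e^{-p(d_k-d_0)}\le e$. So $\rho_ke^{i\tau\Ima(y_k-y_0)}$ is bounded in $C^2$, uniformly in $k$ and $M$. The $k$th term of \eqref{eq:res} is therefore $O((1+|y_k-y_0|)^{-2})$. In the limit, only the points $Y_0(2\pi il)$ with $l\in\mathbb Z$ remain.

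Pass to a subsequence along which $w_0Y_0''(0)/2\to\Gamma$, and along which the values $\rho_k(0)$ at these points converge to numbers $a_l$. Then $a_0=1$ and $|a_l|\le e$. Taylor's formula turns \eqref{eq:res} into
\[
\sum_{l\in\mathbb Z}a_l\,e^{-2\pi il(1+\Gamma)\tau}=0
\]
in the sense of distributions. The terms are bounded uniformly in $l$ on each compact $\tau$-interval.

Multiply \eqref{eq:Y} for $k=0$ by $w_0$, pass to the limit, and take $z$ real and large. This gives $\Rea\Gamma\ge-3/4$, so $1+\Gamma\ne0$. If $\Gamma$ is real, uniqueness of Fourier coefficients gives $a_0=0$. Otherwise $\sum_la_lz^l$ converges on $\mathbb C\setminus\{0\}$ and vanishes on a spiral, and again $a_0=0$. Both cases contradict $a_0=1$. \qed

\begin{thebibliography}{14}
\bibitem{DBK} A.~Dytso, L.~Barletta, and G.~Kramer, ``On $2\times2$ MIMO Gaussian channels with a small discrete-time peak-power constraint,'' arXiv:2401.17084, 2024.
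\bibitem{Smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol.~18, pp.~203--219, 1971.
\bibitem{DYPS} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, pp.~2006--2022, 2020.
\bibitem{FBD} I.~M.~T.~H. Firdaus, L.~Barletta, and A.~Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.
\bibitem{SB} S.~Shamai and I.~Bar-David, ``The capacity of average and peak-power-limited quadrature Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, pp.~1060--1071, 1995.
\bibitem{RC} B.~Rassouli and B.~Clerckx, ``On the capacity of vector Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~6884--6903, 2016.
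\bibitem{DAPS} A.~Dytso, M.~Al, H.~V. Poor, and S.~Shamai, ``On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, pp.~3907--3921, 2019.
\bibitem{Chan} T.~H. Chan, S.~Hranilovic, and F.~R. Kschischang, ``Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~2073--2088, 2005.
\bibitem{Eisen} J.~Eisen, R.~R. Mazumdar, and P.~Mitran, ``Capacity-achieving input distributions of additive vector Gaussian noise channels: Even-moment constraints and unb
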